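# Width $d^{k-1}(n/d^k)^{1/4}$ Is Necessary and Sufficient for Two-Layer ReLU Networks to Learn Degree-$k$ Polynomials at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a two-layer ReLU network must be in order to learn a polynomial of degree $k\ge2$ on the unit sphere in $\mathbb R^d$ at the minimax rate $d^k/n$. For targets of unit norm and constant noise level, we show that the minimax risk over all networks of width $m\gtrsim d^{k-1}$ is
$$\Theta\Big(\frac{d^k}{n}+\Big(\frac{d^{k-1}}{m}\Big)^4\Big),$$
with constants depending only on $k$. The optimal width is therefore $\Theta(d^{k-1}(n/d^k)^{1/4})$. The lower bound holds for every training algorithm and for weights of any magnitude. It rests on a sharp approximation theorem: a typical polynomial of degree $k$ needs $\Theta(d^{k-1}\varepsilon^{-1/2})$ neurons for $L^2$ error $\varepsilon$. The optimal width is attained in polynomial time for all $n\gtrsim d^k$. For $n\gtrsim d^{3k-2}\log d$, it is attained by $O(\log n)$ steps of gradient descent with projection on a ReLU network with shared weights. In contrast, the neural tangent model at an isotropic initialization needs order $n$ parameters. Up to logarithms, so does every network without biases, even with all weights trained.

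## 1 Introduction

Most generalization guarantees for networks trained by gradient methods assume heavy over-parameterization, under which the Neural Tangent Kernel (NTK) describes training (Jacot et al., 2018). Low-degree polynomials on the sphere are the standard test case, since they span the leading eigenspaces of this kernel.

Yang and Li (2026) studied a two-layer ReLU network with an augmented feature, trained by Gradient Descent with Projection (GDP). They proved that it learns a polynomial of degree $k$ with risk $O(\log(4/\delta)\,d^k/n)$, which is minimax optimal at a fixed failure probability $\delta$. Their theorem asks for $n\gtrsim d^{2k}$ samples and width $m\gtrsim(n/d^k)^{25/2}d^{5/2}$. Yang (2025) obtains the same rate from fewer samples with a polynomial activation.

These results leave open how many ReLU neurons the minimax rate really costs, and whether over-parameterization is needed at all. An answer requires the approximation error of width-$m$ networks jointly in the dimension $d$ and the accuracy $\varepsilon$. The literature treats the two separately.

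- **Dimension.** At constant accuracy, the thresholds are $d^k$ neurons for random features and $d^{k-1}$ for tangent features (Ghorbani et al., 2021). Sign counting (Warren, 1968; Maiorov, 1999) handles free weights, but it gives nothing once the parameters outnumber the $\Theta(d^k)$ coefficients of the target.
- **Accuracy.** Counting linear pieces along a line shows that order $\varepsilon^{-1/2}$ neurons are needed in fixed dimension (Yarotsky, 2017; Safran and Shamir, 2017). This order is attained for very smooth targets (Siegel and Xu, 2022). Sampling constructions control the dependence on $d$ but cost $\varepsilon^{-2}$ (Barron, 1993; Lee, 2026).
- **Networks without biases.** Bourgain et al. (1989) bound the number of segments needed to approximate a ball, which corresponds to a constant target and positive weights. Mao and Xu (2025) allow signed weights in fixed dimension, with a bound that depends on the separation of the neurons.

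We prove that the two costs $d^{k-1}$ and $\varepsilon^{-1/2}$ multiply, with no logarithmic loss (Theorem 3.2). We know of no earlier lower bound with this product form. It yields the minimax risk at each width (Theorem 3.1), and we give efficient algorithms that attain this risk (Theorem 3.3).

**The Role of Feature Learning and of Biases.** Kernel methods already have the optimal sample complexity on general polynomials, so feature learning cannot save samples here. Theorem 3.4 shows that it saves neurons. The optimal network has $d^k(n/d^k)^{1/4}$ parameters, whereas the tangent model needs order $n$. Without biases, nearly $n$ parameters are needed even if every weight is trained. This last bound covers the architecture of Yang and Li (2026).

Section 2 sets up the problem, Section 3 states the results, and Section 4 derives them from four lemmas. The appendix proves these lemmas and Theorem 3.4.

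**Notations.** The degree $k\ge2$ is fixed. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $k$. We assume throughout that $d$ exceeds a constant depending on $k$.

Let $P$ be the uniform distribution on $\mathbb S^{d-1}$ and $\|\cdot\|$ the $L^2(P)$ norm. The Euclidean norm of a vector or tensor is $|\cdot|$. The space of spherical harmonics of degree $\ell$ is $\mathcal H_\ell$, its dimension is $N_\ell$, and $f_\ell$ is the component of $f$ in it. We put $\mathcal P_k=\bigoplus_{\ell\le k}\mathcal H_\ell$. For a subspace $V\subseteq\mathbb R^d$, $\mathcal T_\ell(V)$ is the space of symmetric traceless tensors in $V^{\otimes\ell}$, and $\mathcal T_\ell=\mathcal T_\ell(\mathbb R^d)$. Finally, $\sigma(t)=t_+=\max\{t,0\}$.

## 2 Problem Setup

### 2.1 Two-Layer Neural Networks

We observe $y_i=f^*(x_i)+\zeta_i$ for $1\le i\le n$. The inputs $S=(x_i)$ are i.i.d. from $P$. The noise variables are i.i.d., independent of $S$, centered, and sub-Gaussian with variance proxy $\sigma_0^2$. We write $h(S)=(h(x_i))_i$ and $\|h\|_n=|h(S)|/\sqrt n$.

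The ReLU networks of width $m$ form the class
$$\mathcal N_m=\Big\{\sum_{r=1}^m a_r\sigma(w_r\cdot x-b_r):\ a_r,b_r\in\mathbb R,\ w_r\in\mathbb R^d\Big\}.$$

Our main lower bound holds for a larger class $\overline{\mathcal N}_m$. It consists of the functions $p+\sum_{r=1}^m\phi_r(w_r\cdot x)$, where $p\in\mathcal P_{k-1}$, $|w_r|=1$, and $\phi_r$ is affine on each side of a point $b_r$, with a jump allowed at $b_r$.

We also consider the class without biases,
$$\mathcal N_m^0=\Big\{\sum_{r=1}^m\big(a_r\sigma(w_r\cdot x)+a_r'\,\mathbf 1\{w_r'\cdot x\ge0\}\big)\Big\},$$
in which all parameters are free. It contains every network of width $m$ in Yang and Li (2026), where the $w_r'$ stay at their initial values.

### 2.2 Target Functions and the Minimax Risk at a Given Width

Fix $\gamma>0$. Let $\mathcal F\subset\mathcal P_k$ be any class such that
$$\{f\in\mathcal H_k:\|f\|\le\gamma\}\subseteq\mathcal F\subseteq\{f:\|f_\ell\|^2\le C\gamma^2d^{k-\ell}\text{ for all }\ell\le k\}.\tag{1}$$
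One example is the $L^2$ ball of radius $\gamma$ in $\mathcal P_k$. Another is the class of Yang and Li (2026), the polynomials whose norm in the NTK's reproducing kernel Hilbert space is at most $\gamma_0$. Their kernel has eigenvalues of order $d^{-\ell}$, so (1) holds with $\gamma^2\asymp\gamma_0^2d^{-k}$.

Let $\mathcal R(n,m)$ be the infimum of all $\varepsilon$ for which some randomized estimator $\hat f\in\mathcal N_m$ satisfies $\Pr[\|\hat f-f^*\|^2\le\varepsilon]\ge3/4$ for every $f^*\in\mathcal F$ and every admissible noise law.

### 2.3 Training by Gradient Descent with Projection

The network that we train consists of blocks of neurons that share a trainable vector. For $\ell\ge2$ and an integer $q\ge1$, draw an offset $U\sim\mathrm{Unif}(0,1)$. Let $\Sigma$ be the list of the $2q$ nodes $(j+U)/q$ and $(j+1-U)/q$ with $0\le j<q$. Put $A(s)=\ell(\ell-1)s^{\ell-2}(1-s)^{-\ell-1}$ and
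$$\varphi_+(t)=\frac1{2q}\sum_{s\in\Sigma}A(s)\,\sigma\big((1-s)t-s\big),\qquad\varphi_{\ell,q}(t)=\varphi_+(t)+(-1)^\ell\varphi_+(-t).\tag{2}$$
This is a random approximation of $t^\ell$ by $4q$ neurons.

Let $\bar x=\sqrt d\,x$. A parameter $\theta=(T_0,\dots,T_k)\in\Theta=\bigoplus_{\ell\le k}\mathcal T_\ell$ defines the polynomial $p_\theta(x)=\sum_\ell\langle T_\ell,\bar x^{\otimes\ell}\rangle$. Given $m\ge m_0:=2^{k+2}d^{k-1}$, set $q=\lfloor m/m_0\rfloor$ and fix $0<\kappa\le\gamma d^{-(k-1)/2}$.

There is one block for each $2\le\ell\le k$ and each $I=(i_1,\dots,i_{\ell-1})\in[d]^{\ell-1}$. Let $\varphi_I$ be an independent copy of $\varphi_{\ell,\,qd^{k-\ell}}$. For $\epsilon\in\{\pm1\}^{\ell-1}$, put
$$v_I=T_\ell(e_{i_1},\dots,e_{i_{\ell-1}},\cdot),\qquad\nu_I=\sqrt{\kappa^2+|v_I|^2},\qquad u_{I,\epsilon}=\frac{v_I}{\nu_I}+\sum_{j}\epsilon_je_{i_j}.$$
The network is
$$g_\theta(x)=T_0+T_1\cdot\bar x+\sum_{\ell=2}^k\sum_{I}\sum_\epsilon\frac{\epsilon_1\cdots\epsilon_{\ell-1}}{2^{\ell-1}\ell!}\,\nu_I\,\varphi_I(u_{I,\epsilon}\cdot\bar x).\tag{3}$$

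The affine part takes two neurons, so the width is $(2^{k+2}-8)qd^{k-1}+2\le m$. By homogeneity, the factor $\nu_I$ can be moved inside each ReLU. Thus $\theta$ controls the first-layer weights and biases, and the output weights stay fixed.

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^n$ onto $\{p(S):p\in\mathcal P_k\}$. Projecting the residual is the idea of Yang and Li (2026), who use the leading eigenspace of the NTK Gram matrix instead. Let $J_t$ be the Jacobian of $\theta\mapsto g_\theta(S)$ on $\Theta$ at $\theta_t$, computed by the chain rule with $\sigma'(0)=1/2$.

> **Algorithm 1 (GDP).** Draw the offsets once. Set $\theta_0=0$ and $\eta=1/(2\,k!)$. For $t=0,1,\dots$, update
> $$\theta_{t+1}=\theta_t-\frac\eta nJ_t^\top\mathbf P\big(g_{\theta_t}(S)-y\big).\tag{4}$$

## 3 Summary of Main Results

### 3.1 The Optimal Width

**Theorem 3.1.** Suppose $n\ge Cd^k\max\{1,\sigma_0^2/\gamma^2\}$. For every $m\ge m_0$,
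$$\mathcal R(n,m)\asymp\sigma_0^2\frac{d^k}n+\gamma^2\Big(\frac{d^{k-1}}m\Big)^4.$$
For $m<m_0$, we have $\mathcal R(n,m)\gtrsim\gamma^2$.

Write $K=\gamma^2n/(\sigma_0^2d^k)$. The two terms balance at the optimal width
$$m^*=d^{k-1}K^{1/4}.$$
For the unit $L^2$ ball with $\sigma_0\asymp1$, this is $d^{k-1}(n/d^k)^{1/4}$. For the class of Yang and Li (2026) with $\gamma_0\asymp\sigma_0$, it is $d^{k/2-1}n^{1/4}$.

The second term in Theorem 3.1 is the exact order of the approximation error. Below, $f_{\rm rand}$ denotes a uniformly random element of the unit sphere of $\mathcal H_k$, and distances are taken in $L^2(P)$.

**Theorem 3.2.**

(a) Every $f\in\mathcal P_k$ with $\|f\|=1$ satisfies $\operatorname{dist}(f,\mathcal N_m)\lesssim\min\{1,(d^{k-1}/m)^2\}$.

(b) With probability at least $1-e^{-cd^k}$, simultaneously for all $m\ge1$,
$$\operatorname{dist}(f_{\rm rand},\overline{\mathcal N}_m)\gtrsim\min\{1,(d^{k-1}/m)^2\}.$$

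The next theorem gives the algorithmic guarantee. Let $\hat\theta$ be the least squares parameter, so that $p_{\hat\theta}(S)=\mathbf Py$.

**Theorem 3.3.** Let $f^*\in\mathcal F$, $\delta\in(0,1)$, $m\ge m_0$, and $n\ge C(d^k+\log(2/\delta))\max\{1,\sigma_0^2/\gamma^2\}$.

(a) With probability at least $1-\delta$, the network $g=g_{\hat\theta}$ satisfies
$$\|g-f^*\|^2\lesssim\sigma_0^2\,\frac{d^k+\log(2/\delta)}n+\gamma^2\log\frac2\delta\cdot\Big(\frac{d^{k-1}}m\Big)^4.\tag{5}$$

(b) Suppose also that $m\ge Cd^{3(k-1)/2}$ and $n\ge Cd^{k+2}\log(d/\delta)$. With probability at least $1-\delta$, every iterate $g=g_{\theta_t}$ of Algorithm 1 with $t\ge C\log m$ satisfies (5).

Part (a) attains the optimal width in polynomial time throughout the range of Theorem 3.1. For the unit ball with constant $\sigma_0$ and $\delta$, part (b) attains it by training the ReLU network itself once $n\gtrsim d^{3k-2}\log d$.

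### 3.2 Beyond the NTK Limit

**Theorem 3.4.**

(a) *Frozen first layer.* Let $\mathcal L$ be the span of any $m$ fixed ReLU neurons. Then
$$\mathbb E\operatorname{dist}(f_{\rm rand},\mathcal L)^2\gtrsim\min\{1,(d^k/m)^4\}.$$

(b) *Tangent model.* Let $m\le d^{L_0}$. Fix any biases $b_r$ and unit vectors $w_r$ with $|w_r\cdot w_{r'}|\le d^{-1/3}$ for $r\ne r'$. Let $\mathcal L$ be the span of the functions $(v\cdot x+a)\mathbf 1\{w_r\cdot x\ge b_r\}$ over $r\le m$, $v\in\mathbb R^d$ and $a\in\mathbb R$. Then
$$\mathbb E\operatorname{dist}(f_{\rm rand},\mathcal L)^2\gtrsim\min\{1,d^{k-1}/m\}.$$
In this part, the constants and the lower bound on $d$ also depend on $L_0$.

(c) *No biases.* With probability at least $1-e^{-cd^k}$, for all $m\le e^{\sqrt d/2}$,
$$\operatorname{dist}(f_{\rm rand},\mathcal N_m^0)^2\gtrsim\frac1{M\log^3M},\qquad M=2+\frac m{d^{k-1}}.$$

The space in (b) contains the linearization of the network in all its parameters. Independent uniform directions satisfy the hypothesis of (b) with probability at least $1-m^2e^{-d^{1/3}/2}$.

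Table 1 collects the consequences. For the unit ball with $\sigma_0\asymp1$ we have $d^{k-1}K\asymp n/d$. The last two rows then say that about $n$ parameters are necessary.

**Table 1.** Width for risk $O(\sigma_0^2d^k/n)$, for large $K$ and in the ranges stated above.

| Model | Width | Status |
|---|---|---|
| Yang and Li (2026), on their class | $(n/d^k)^{25/2}d^{5/2}$ | sufficient |
| **All two-layer ReLU networks** (Theorem 3.1) | $d^{k-1}K^{1/4}$ | **necessary and sufficient** |
| Frozen first layer (Theorem 3.4(a)) | $d^kK^{1/4}$ | necessary |
| Tangent model (Theorem 3.4(b)) | $d^{k-1}K$ | necessary |
| No biases, all weights trained (Theorem 3.4(c)) | $d^{k-1}K/\log^3K$ | necessary |

## 4 Roadmap of Proofs

The lower bound uses a random linear map from functions to tensors, with a parameter $\rho$. It amplifies errors by $O(\rho^{-2})$ relative to the target, and it annihilates all but an $O(\rho)$ fraction of the neurons. A network of error $\varepsilon$ therefore yields a tensor of rank $O(m\sqrt\varepsilon)$ close to the target's tensor. For a typical target, this rank must be of order at least $d^{k-1}$.

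### 4.1 Basic Definitions

Let $Z=(z_0,Z_1,\dots,Z_k)$ be a uniformly random orthonormal frame of $3k+1$ vectors, with $z_0\in\mathbb R^d$ and $Z_i\in\mathbb R^{d\times3}$. Let $V$ be its orthogonal complement. Write $\Pi_V$ for the orthogonal projection onto $\mathcal T_k(V)\subset\mathcal T_k$, and $D=\dim\mathcal T_k(V)\asymp d^k$.

For $\rho\in(0,1/2]$, put
$$\alpha_1=\alpha_2=\rho,\qquad\alpha_i=\sqrt{\frac{1-2\rho^2}{k-1}}\quad\text{for }i=0\text{ and }3\le i\le k.$$
Then $\sum_i\alpha_i^2=1$. For $\omega=(\omega_1,\dots,\omega_k)$ uniform on $(\mathbb S^2)^k$, the point
$$x(\omega)=\alpha_0z_0+\sum_{i=1}^k\alpha_iZ_i\omega_i$$
lies on $\mathbb S^{d-1}$ and is orthogonal to $V$. For a polynomial $p$ on $\mathbb R^d$, define
$$\mathcal A_Zp=\mathbb E_\omega\,\Pi_V\nabla^kp(x(\omega)).$$
For $G\in\mathcal T_k$, let $f_G(x)=\langle G,x^{\otimes k}\rangle$. Then
$$\mathcal A_Zf_G=k!\,\Pi_VG,\qquad\mathcal A_Zp=0\quad\text{if }\deg p<k.\tag{6}$$

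For $h\in(0,\infty)^k$, define the mixed difference
$$\delta_h\phi(t)=\frac1{\prod_i2h_i}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,\phi\Big(t+\sum_i\epsilon_ih_i\Big).$$
Let $R_1,\dots,R_k$ be independent and uniform on $[-1,1]$. For a polynomial $\phi$, integrating once in each variable gives
$$\mathbb E\,\phi^{(k)}\Big(t+\sum_ih_iR_i\Big)=\delta_h\phi(t).\tag{7}$$

### 4.2 Detailed Roadmap and Key Results

First, $\mathcal A_Z$ is bounded on $L^2$, although it takes $k$ derivatives.

**Lemma 4.1.** The tensor $\mathcal A_Zp$ depends only on the restriction of $p$ to the sphere, and
$$\mathbb E_Z|\mathcal A_Zp|^2\lesssim D\rho^{-4}\|p\|^2.$$
Hence $p\mapsto\mathcal A_Zp$ extends by continuity to $L^2(P)$ with the same bound, its values being square integrable functions of $Z$.

Second, it annihilates most neurons exactly. This is why the size of the weights plays no role.

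**Lemma 4.2.** Let $|w|=1$, and let $\phi$ be affine on each side of $b$. Almost surely, $\mathcal A_Z[\phi(w\cdot x)]$ is a scalar multiple of $\Pi_Vw^{\otimes k}$. It vanishes outside an event that is determined by $(w,b,\rho)$ and has probability at most $C_1\rho$.

We say that the neuron *survives* on this event.

Third, typical tensors are far from low rank. For a small constant $c_0$, let $r_*=\lfloor c_0d^{k-1}\rfloor$, and let $\mathcal C$ be the cone of all tensors $\sum_{r\le r_*}a_rw_r^{\otimes k}$. Call $G\in\mathcal T_k$ *hard* if $|G|^2\le2N_k$ and the inequality
$$\inf_{X\in\mathcal C}|\Pi_V(G-X)|^2\ge D/10\tag{8}$$
holds with probability at least $0.9$ over $Z$.

**Lemma 4.3.** If $c_0$ is small enough, a standard Gaussian $G\in\mathcal T_k$ is hard with probability at least $1-e^{-cd^k}$.

Fourth, the network (3) stays close to its polynomial. Put $E_\theta=g_\theta-p_\theta$.

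**Lemma 4.4.** Let $\|\cdot\|_*$ be the $L^2$ norm of a fixed probability measure on the sphere under which $\mathbb E(u\cdot\bar x)^{2k+4}\le C$ for all unit vectors $u$.

(a) For each fixed $\theta$, with probability at least $1-\delta$ over the offsets,
$$\|E_\theta\|_*^2\lesssim\frac{\log(2/\delta)}{q^4}\Big(\gamma^2+\sum_\ell d^{\ell-k}|T_\ell|^2\Big).$$

(b) Let $\Lambda=Cd^{(k-1)/2}/q$. For all offsets and all $\theta,\theta',\Delta\in\Theta$,
$$\|\partial_\Delta E_\theta\|_*\le\Lambda|\Delta|,\qquad\|E_\theta-E_{\theta'}\|_*\le\Lambda|\theta-\theta'|.$$
Here $\partial_\Delta$ is the derivative in direction $\Delta$, computed by the chain rule.

### 4.3 Proofs of the Main Results

Facts labeled (A1)–(A5) and (B1)–(B4) are stated in Appendices A and B.

**Proof of Theorem 3.2.** (a) For $m<m_0$, take the zero network. Otherwise choose $\theta$ with $p_\theta=f$, so that $|\theta|^2\le2$ by (B1). Apply Lemma 4.4(a) to $P$ with $\gamma=1$ and $\delta=1/2$.

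(b) We can realize $f_{\rm rand}$ as $f_G/\|f_G\|$ with $G$ standard Gaussian. By Lemma 4.3, it suffices to treat a fixed hard $G$. For such $G$, (B1) gives $\|f_G\|\lesssim1$.

Fix any $g\in\overline{\mathcal N}_m$ and choose $\rho=\min\{1/2,\ r_*/(4C_1m)\}$. By Lemma 4.2 and Markov's inequality, at most $r_*$ neurons survive with probability at least $3/4$. In that case $\mathcal A_Zg\in\Pi_V\mathcal C$. With probability at least $0.65$, inequality (8) holds as well. By (6) and Lemma 4.1,
$$0.65\,(k!)^2\frac D{10}\le\mathbb E_Z|\mathcal A_Z(g-f_G)|^2\lesssim D\rho^{-4}\|g-f_G\|^2.$$
Thus $\|g-f_G\|\gtrsim\rho^2$. Since $\overline{\mathcal N}_m$ is a cone, dividing by $\|f_G\|$ finishes the proof. ∎

**Proof of Theorem 3.3.** We use each probabilistic estimate with failure probability $\delta/5$.

(a) By (A1), $\|p\|_n^2\ge\|p\|^2/2$ on $\mathcal P_k$. Together with (A3), this gives
$$\|p_{\hat\theta}-f^*\|^2\le\frac2n|\mathbf P\zeta|^2\lesssim\sigma_0^2\frac{d^k+\log(2/\delta)}n\lesssim\gamma^2.\tag{9}$$
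By (1), (9) and (B1), the components of $\hat\theta$ satisfy $|\hat T_\ell|^2\lesssim\gamma^2d^{k-\ell}$. The parameter $\hat\theta$ is independent of the offsets, so Lemma 4.4(a) gives
$$\|E_{\hat\theta}\|\lesssim\varepsilon_0:=\gamma q^{-2}\sqrt{\log(2/\delta)}.$$
Since $q\asymp m/d^{k-1}$, this bound and (9) prove (5).

(b) By (A2), $\|p\|_n^2\le2\|p\|^2$ on $\mathcal P_{k+2}$. Taking $p=(u\cdot\bar x)^{k+2}$ shows that Lemma 4.4 applies to the empirical measure, conditionally on the data. Hence $\|E_{\hat\theta}\|_n\lesssim\varepsilon_0$ as well.

Define $\Phi\theta=p_\theta(S)/\sqrt n$. By (B1), the eigenvalues of $\Phi^\top\Phi$ lie in $[1/4,\,2\,k!]$. By Lemma 4.4(b), $J_t/\sqrt n=\Phi+B_t$ with $\|B_t\|_{\rm op}\le\Lambda$. With $\Delta_t=\theta_t-\hat\theta$, the update (4) reads
$$\Delta_{t+1}=(\mathrm{Id}-\eta\Phi^\top\Phi)\Delta_t-\eta B_t^\top\Phi\Delta_t-\eta(\Phi+B_t)^\top\mathbf P\,\frac{E_{\theta_t}(S)}{\sqrt n}.$$
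Moreover, $\|E_{\theta_t}\|_n\le C\varepsilon_0+\Lambda|\Delta_t|$. The assumption on $m$ makes $\Lambda$ smaller than any prescribed constant. Therefore
$$|\Delta_{t+1}|\le(1-\eta/4+C\Lambda)|\Delta_t|+C\varepsilon_0\le(1-\eta/8)|\Delta_t|+C\varepsilon_0.$$
We have $|\Delta_0|\lesssim\gamma d^{k/2}$ and $d,q\le m$. It follows that $|\Delta_t|\lesssim\varepsilon_0$ for $t\ge C\log m$. Finally, $\|g_{\theta_t}-g_{\hat\theta}\|\le(\sqrt{k!}+\Lambda)|\Delta_t|$, so the claim follows from (a). ∎

**Proof of Theorem 3.1.** The upper bound is Theorem 3.3(a) with $\delta=1/4$. By Theorem 3.2(b) and (1),
$$\mathcal R(n,m)\gtrsim\gamma^2\min\{1,(d^{k-1}/m)^4\}.$$

For the statistical term, take Gaussian noise and $s^2=\sigma_0^2N_k/(10n)\le\gamma^2$. By a volume comparison, the ball of radius $s$ in $\mathcal H_k$ contains $2^{N_k}$ points at mutual distance at least $s/2$. The corresponding data distributions have pairwise Kullback–Leibler divergence at most $2ns^2/\sigma_0^2=N_k/5$. By Fano's inequality, every estimator has error at least $s/4$ with probability at least $1/2$ at one of these points. Hence $\mathcal R(n,m)\gtrsim\sigma_0^2d^k/n$. ∎

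### 4.4 Proof Strategy

Shrinking a circuit at random and then counting is a classical scheme (Andreev, 1987), which Kane and Williams (2016) applied to threshold circuits. Its direct analogue here restricts the network to a small ball, in which only a fraction $\rho$ of the neurons is nonlinear. This shrinks the degree-$k$ part of the target by $\rho^k$, so it suggests only the factor $\varepsilon^{-1/k}$.

The new ingredient is the product of two-dimensional spheres. By Archimedes' theorem, each of them projects to a uniform distribution on every line. Each therefore turns one derivative into one finite difference, for all ridge directions at once. Two small spheres suffice to annihilate a locally affine neuron, and the other $k-2$ remain large.

The box spline identity (7) is then used twice. Applied to the activation, it gives sparsity. Applied to the Gegenbauer polynomials, it gives the $L^2$ bound.

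## 5 Conclusion

For a fixed degree, we have found the minimax risk of two-layer ReLU networks as a function of dimension, sample size and width, up to constants. The minimax rate does not require over-parameterization. The tangent model does, and so do networks without biases, up to logarithms.

Our training guarantee uses a known degree, shared weights and $m\gtrsim d^{3(k-1)/2}$. Below this width, we obtain the optimal network by least squares followed by substitution into (3). Whether unmodified gradient descent from an i.i.d. initialization succeeds at width $m^*$ remains open.

## Appendix A. Mathematical Tools

**(A1)** If $n\ge C(d^k+\log(2/\delta))$, then with probability at least $1-\delta$, $\|p\|_n^2\ge\|p\|^2/2$ for all $p\in\mathcal P_k$.

This follows from Oliveira (2016, Theorem 1.1). That theorem gives the inequality on any $N$-dimensional function space with $\|p\|_{L^4}^2\le h\|p\|^2$, provided $n\ge Ch^2(N+\log(2/\delta))$. On $\mathcal P_k$, hypercontractivity gives $h=3^k$ (Beckner, 1992).

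**(A2)** If $n\ge Cd^{k+2}\log(d/\delta)$, then with probability at least $1-\delta$, $\|p\|_n^2\le2\|p\|^2$ for all $p\in\mathcal P_{k+2}$.

Indeed, the squares of an orthonormal basis of this space sum to its dimension $N$ at every point. The matrix Chernoff inequality (Tropp, 2012) then bounds the failure probability by $N(e/4)^{n/N}$.

**(A3)** If $\mathbf P$ is an orthogonal projection of rank $N$ independent of $\zeta$, then $|\mathbf P\zeta|^2\lesssim\sigma_0^2(N+\log(1/\delta))$ with probability at least $1-\delta$ (Hsu et al., 2012).

**(A4)** Let $X_i$ be independent centered vectors in a Hilbert space with $\|X_i\|\le c_i$. With probability at least $1-\delta$, $\|\sum_iX_i\|^2\le2\log(2/\delta)\sum_ic_i^2$ (Pinelis, 1994).

**(A5)** A family of $D$ real polynomials of degree at most $j$ in $\nu\le D$ variables realizes at most $(8ejD/\nu)^\nu$ sign patterns in $\{-1,0,1\}^D$ (Warren, 1968; Alon, 1995).

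## Appendix B. Background on Harmonic Analysis on Spheres

These facts are standard; see Atkinson and Han (2012).

**(B1)** The map $T\mapsto\langle T,x^{\otimes\ell}\rangle$ identifies $\mathcal T_\ell$ with $\mathcal H_\ell$, and $N_\ell\asymp d^\ell$ for fixed $\ell$. For $T\in\mathcal T_\ell$ and any symmetric tensor $T'$ of order $\ell$,
$$\mathbb E_P\langle T,x^{\otimes\ell}\rangle\langle T',x^{\otimes\ell}\rangle=\beta_{d,\ell}\langle T,T'\rangle,\qquad\beta_{d,\ell}=\frac{\ell!}{d(d+2)\cdots(d+2\ell-2)}.$$
In particular, $|\theta|^2/2\le\|p_\theta\|^2\le k!\,|\theta|^2$.

**(B2)** The spaces $\mathcal H_\ell$ are pairwise inequivalent irreducible representations of $O(d)$. An orthonormal basis $(Y_{\ell j})_j$ of $\mathcal H_\ell$ satisfies
$$\sum_jY_{\ell j}(x)Y_{\ell j}(x')=N_\ell Q_\ell(x\cdot x').$$
Here $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$. It satisfies $|Q_\ell|\le1$ on $[-1,1]$ and $Q_\ell'(1)=\ell(\ell+d-2)/(d-1)$.

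**(B3)** For bounded $\psi$ there are numbers $\lambda_\ell$ such that $\int\psi(w\cdot x)Y(w)\,dP(w)=\lambda_\ell Y(x)$ for all $Y\in\mathcal H_\ell$ (Funk–Hecke). They satisfy $\sum_\ell N_\ell\lambda_\ell^2=\mathbb E_P\psi(x_1)^2$. For $\psi(t)=|t|$ they are nonzero at all even $\ell$, and for $\psi=\operatorname{sign}$ they are nonzero at all odd $\ell$ (Bach, 2017, Appendix D.2).

**(B4)** Laplace's formula states that $Q_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,u_1)^\ell$, where $u$ is uniform on $\mathbb S^{d-2}$.

## Appendix C. Detailed Proofs

### C.1 Proof of Lemma 4.1

At a point $x=x(\omega)$, the tensor $\Pi_V\nabla^kp(x)$ is determined by the harmonic component of the degree-$k$ part of $v\mapsto p(x+v)$ on $V$. A polynomial that vanishes on the sphere has the form $p=(|x|^2-1)\tilde p$. Then $p(x+v)=|v|^2\tilde p(x+v)$, whose degree-$k$ part has no harmonic component. This proves the first claim.

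The quadratic form $p\mapsto\mathbb E_Z|\mathcal A_Zp|^2$ is invariant under $O(d)$. By (B2) and Schur's lemma, it equals $\sum_\ell\mu_\ell\|p_\ell\|^2$, where
$$\mu_\ell=\frac1{N_\ell}\sum_j\mathbb E_Z|\mathcal A_ZY_{\ell j}|^2.$$

Fix $Z$. Let $F$ range over an orthonormal basis of $\mathcal T_k(V)$, and write $\partial_F=\langle F,\nabla^k\rangle$. Apply the addition formula in (B2), using the first claim in each variable. With $\omega'$ an independent copy of $\omega$, we get
$$\frac1{N_\ell}\sum_j|\mathcal A_ZY_{\ell j}|^2=\mathbb E_{\omega,\omega'}\sum_F\partial_F^v\partial_F^{v'}Q_\ell(t+v\cdot v')\Big|_{v=v'=0},\qquad t=x(\omega)\cdot x(\omega').$$
The part of $Q_\ell(t+v\cdot v')$ of degree $k$ in each of $v$ and $v'$ is $Q_\ell^{(k)}(t)(v\cdot v')^k/k!$. Also $\partial_F^v\partial_F^{v'}(v\cdot v')^k=(k!)^2$. Hence $\mu_\ell=k!\,D\,\mathbb EQ_\ell^{(k)}(t)$.

Now $t=\alpha_0^2+\sum_{i\ge1}\alpha_i^2\,\omega_i\cdot\omega_i'$. The variables $\omega_i\cdot\omega_i'$ are independent and uniform on $[-1,1]$ by Archimedes' theorem. By (7),
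$$\mu_\ell=k!\,D\;\delta_{(\alpha_1^2,\dots,\alpha_k^2)}Q_\ell(\alpha_0^2).$$
All evaluation points lie in $[-1,1]$, where $|Q_\ell|\le1$. Therefore $\mu_\ell\le k!\,D\prod_{i=1}^k\alpha_i^{-2}\lesssim D\rho^{-4}$, uniformly in $\ell$. ∎

### C.2 Proof of Lemma 4.2

Put $s_0=\sqrt d\,w\cdot z_0$ and $s_i=\sqrt d\,Z_i^\top w$. The vector $s=(s_0,\dots,s_k)\in\mathbb R^{3k+1}$ has density at most
$$C(1-|s|^2/d)_+^{(d-3k-3)/2}\le Ce^{-|s|^2/4}.\tag{10}$$

Let $h_i=\alpha_i|Z_i^\top w|$. Given $Z$, the variable $w\cdot x(\omega)$ has the law of $\alpha_0w\cdot z_0+\sum_ih_iR_i$. For a polynomial $\phi$, identity (7) gives
$$\mathcal A_Z[\phi(w\cdot x)]=\delta_h\phi(\alpha_0w\cdot z_0)\,\Pi_Vw^{\otimes k}.\tag{11}$$

We extend (11) to any bounded measurable $\phi$ on $[-1,1]$. Choose polynomials that converge to $\phi$ in $L^2[-1,1]$ and almost everywhere. Since $w\cdot x$ has a bounded density under $P$, the left sides converge in mean square by Lemma 4.1. Each evaluation point on the right lies in $[-1,1]$ by the Cauchy–Schwarz inequality, and has a density by (10). So the right sides converge almost surely, and (11) holds almost surely for $\phi$.

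Now let $\phi$ be affine on each side of $b$. Fix $\epsilon_3,\dots,\epsilon_k$ in the sum that defines $\delta_h\phi$. The four terms indexed by $(\epsilon_1,\epsilon_2)$ cancel if their arguments lie strictly on one side of $b$. Thus (11) vanishes unless, for some $\epsilon_3,\dots,\epsilon_k$,
$$\Big|\alpha_0s_0+\sum_{i\ge3}\epsilon_i\alpha_i|s_i|-\sqrt d\,b\Big|\le\rho(|s_1|+|s_2|).$$
This confines $s_0$ to $2^{k-2}$ intervals of length $2\rho(|s_1|+|s_2|)/\alpha_0$. Integrating (10), first in $s_0$, bounds the probability by $C_1\rho$. ∎

### C.3 Proof of Lemma 4.3

We use sign counting as in Maiorov (1999). Fix $Z$ and an orthonormal basis of $\mathcal T_k(V)$. The coordinates $G_1,\dots,G_D$ of $\Pi_VG$ are independent standard Gaussians. For $X\in\mathcal C$, the coordinates of $\Pi_VX$ are polynomials of degree $k+1$ in $r_*(d+1)$ variables. By (A5), they realize at most $e^{D/16}$ sign patterns if $c_0$ is small.

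Fix a pattern, and replace its zeros by ones to obtain $\epsilon\in\{\pm1\}^D$. Every $X$ with this pattern satisfies
$$|\Pi_V(G-X)|^2\ge\sum_i(-\epsilon_iG_i)_+^2.$$
We have $\mathbb E\exp(-(G_1)_+^2)=\frac12+\frac1{2\sqrt3}<e^{-0.23}$. By Markov's inequality, the sum is at most $D/10$ with probability at most $e^{-D/8}$. A union bound shows that (8) fails with probability at most $e^{-D/16}$ for each $Z$.

By Fubini's theorem and Markov's inequality, the set of $G$ for which (8) fails with $Z$-probability above $0.1$ has measure at most $10e^{-D/16}$. Finally, $\Pr[|G|^2>2N_k]\le e^{-cN_k}$. ∎

### C.4 Proof of Lemma 4.4

We first show that $\varphi=\varphi_{\ell,q}$ satisfies, for every real $t$,
$$\mathbb E\varphi(t)=t^\ell,\qquad|\varphi(t)-t^\ell|\lesssim\frac{(1+|t|)^{\ell+2}}{q^2},\qquad|\varphi'(t)-\ell t^{\ell-1}|\lesssim\frac{(1+|t|)^\ell}q.\tag{12}$$
Both $\varphi_+$ and its derivative vanish for $t\le0$, so it suffices to treat $\varphi_+$ at $t>0$. Put $s_t=t/(1+t)$ and
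$$H(s)=A(s)\,\sigma((1-s)t-s)=(1+t)A(s)(s_t-s)_+.$$
The substitution $b=s/(1-s)$ gives
$$\int_0^1H(s)\,ds=\int_0^\infty\ell(\ell-1)b^{\ell-2}(t-b)_+\,db=t^\ell.$$

Formula (2) applies the stratified antithetic quadrature rule (Haber, 1967) to $H$. This rule is unbiased, and it is exact for affine functions on each cell of length $1/q$. Its error is therefore at most $2q^{-2}\operatorname{TV}(H')$, where $\operatorname{TV}$ denotes total variation. Since $A,A',A''\ge0$,
$$\operatorname{TV}(H')\le(1+t)\Big[\int_0^{s_t}\big(A''(s)(s_t-s)+2A'(s)\big)ds+A(s_t)\Big]\le4(1+t)A(s_t)\lesssim(1+t)^{\ell+2}.$$

The derivative $\varphi_+'(t)$ is the same rule applied to $A(s)(1-s)\sigma'((1-s)t-s)$. This function has integral $\ell t^{\ell-1}$ and total variation at most $2A(s_t)(1-s_t)\lesssim(1+t)^\ell$. The error of the rule is at most $1/q$ times this variation. This proves (12).

(a) The polarization identity
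$$\sum_\epsilon\frac{\epsilon_1\cdots\epsilon_{\ell-1}}{2^{\ell-1}\ell!}\Big(t_0+\sum_j\epsilon_jt_j\Big)^\ell=t_0t_1\cdots t_{\ell-1}$$
shows that replacing each $\varphi_I(t)$ by $t^\ell$ in (3) gives $p_\theta$. Thus $E_\theta$ is a sum of block errors. With $r_I(t)=\varphi_I(t)-t^\ell$, the error of block $I$ is a combination, with bounded coefficients, of the functions $\nu_Ir_I(u_{I,\epsilon}\cdot\bar x)$.

The block errors are independent and centered. Since $|u_{I,\epsilon}|\le k$, (12) and the moment assumption bound their norms by $C\nu_I(qd^{k-\ell})^{-2}$. For each $\ell$, we have $\sum_I\nu_I^2\le\gamma^2+|T_\ell|^2$. The claim follows from (A4).

(b) Let $\Delta_I$ be the change of $v_I$ in direction $\Delta$. Put $\dot\nu=v_I\cdot\Delta_I/\nu_I$ and $\Delta'=\Delta_I-\dot\nu\,v_I/\nu_I$. Both have norm at most $|\Delta_I|$, and
$$\partial_\Delta\big[\nu_Ir_I(u_{I,\epsilon}\cdot\bar x)\big]=\dot\nu\,r_I(u_{I,\epsilon}\cdot\bar x)+r_I'(u_{I,\epsilon}\cdot\bar x)\,\Delta'\cdot\bar x.$$
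By (12) and Hölder's inequality, this has norm at most $C|\Delta_I|/q$. There are at most $2d^{k-1}$ blocks, so the Cauchy–Schwarz inequality gives the first bound.

For a smooth function $h$ of one variable, $(\sigma\circ h)'=\sigma'(h)h'$ almost everywhere. Integrating the first bound along the segment from $\theta$ to $\theta'$ therefore gives the second. ∎

### C.5 Proof of Theorem 3.4(a)

Let $G$ be standard Gaussian, and let $g_G$ be the orthogonal projection of $f_G$ onto $\mathcal L$. Choose $\rho=\min\{1/2,\ D/(8C_1m)\}$. With probability at least $3/4$ over $Z$, at most $D/2$ neurons survive.

For such $Z$, the tensor $\mathcal A_Zg_G$ lies in a subspace of $\mathcal T_k(V)$ of dimension at most $D/2$ that does not depend on $G$. Hence $\mathbb E_G|\mathcal A_Z(g_G-f_G)|^2\ge(k!)^2D/2$. Lemma 4.1 gives $\mathbb E\|g_G-f_G\|^2\gtrsim\rho^4$. The norm of $f_G$ is independent of its direction, and $\mathbb E\|f_G\|^2\asymp1$. The claim follows. ∎

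### C.6 Proof of Theorem 3.4(b)

As in Ghorbani et al. (2021), we use that different neurons are almost orthogonal at high degrees. Fix an integer $L>k$ with $(L-2)/3\ge L_0+1$.

Add the affine functions to $\mathcal L$. After replacing $(w_r,b_r)$ by $(-w_r,-b_r)$ where needed, we may assume $b_r\ge0$. Every $g\in\mathcal L$ is an affine function plus $\sum_rg_r$, where $g_r$ lies in the space $\mathcal L_r$ generated by neuron $r$, and $\dim\mathcal L_r\le d+1$.

*Step 1: each $g_r$ has a constant share of its norm in degrees at least $L$.* We first show that
$$\|p\,\mathbf 1\{w\cdot x<0\}\|\gtrsim\|p\|\qquad\text{for }p\in\mathcal P_L\text{ and }|w|=1.$$
Write $x=w\sin\vartheta+u\cos\vartheta$ with $u\perp w$ a unit vector, and substitute $s=\sqrt d\tan(\vartheta/2)$. For fixed $u$, we have $p=(1+s^2/d)^{-L}\tilde p(s)$ with $\deg\tilde p\le2L$. The measure $p^2\cos^{d-2}\vartheta\,d\vartheta$ becomes a constant multiple of $\tilde p^2W\,ds$, where
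$$W(s)=(1-s^2/d)_+^{d-2}(1+s^2/d)^{-(d-1+2L)}.$$
We have $W\le e^{-s^2/2}$ everywhere and $W\ge c$ on $[-1,0]$. Equivalence of norms on polynomials of degree at most $2L$ gives the claim.

Now let $p$ be the projection of $g_r$ onto $\mathcal P_{L-1}$. Since $g_r$ vanishes on $\{w_r\cdot x<0\}$, we get $\|g_r-p\|\gtrsim\|p\|$. Hence $\|g_r-p\|\gtrsim\|g_r\|$.

*Step 2: almost orthogonality.* Fix $\ell\ge L$ and let $Y_w(x)=\sqrt{N_\ell}\,Q_\ell(w\cdot x)$, so that $\langle Y_w,Y_{w'}\rangle=Q_\ell(w\cdot w')$. The degree-$\ell$ component of a function of $w\cdot x$ is a multiple of $Y_w$. For $v\perp w$, the function $(v\cdot x)\mathbf 1\{w\cdot x\ge b\}$ is the derivative of $\sigma(w\cdot x-b)$ with respect to $w$ in direction $v$. Consequently
$$(g_r)_\ell=aY_{w_r}+\partial_vY_{w_r}\qquad\text{for some }a\in\mathbb R\text{ and }v\perp w_r.$$
Its squared norm is $a^2+Q_\ell'(1)|v|^2\ge a^2+|v|^2$. Differentiating $Q_\ell(w\cdot w')$ bounds the correlation between $(g_r)_\ell$ and $(g_{r'})_\ell$ by $C\max_{j\le2}|Q_\ell^{(j)}(t)|$, where $t=w_r\cdot w_{r'}$.

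Let $z=t+i\sqrt{1-t^2}\,u_1$ as in (B4). Then $|z|^2\le t^2+u_1^2$ and $1-|z|^2=(1-t^2)(1-u_1^2)$. For $|t|\le d^{-1/3}$ and $j\le2$, uniformly in $\ell\ge L$,
$$|Q_\ell^{(j)}(t)|\lesssim\mathbb E\,\ell^2|z|^{\ell-2}\lesssim\mathbb E\frac{|z|^{L-2}}{(1-|z|^2)^2}\lesssim d^{-(L-2)/3}\le\frac1{md}.$$
For large $d$, all these correlations are at most $1/(2m)$. Combining this with Step 1, every $f\in\mathcal H_k$ satisfies
$$\|g-f\|^2\ge\frac12\sum_{\ell\ge L}\sum_r\|(g_r)_\ell\|^2\gtrsim\sum_r\|g_r\|^2.$$

*Step 3: conclusion.* Let $f=f_{\rm rand}$, and let $\Gamma$ be the sum of the squared norms of its projections onto the spaces $\mathcal L_r$. Then $\mathbb E\Gamma\le m(d+1)/N_k$. Since $f$ is orthogonal to the affine functions,
$$1-\|g-f\|\le\langle f,g\rangle\le\sqrt\Gamma\Big(\sum_r\|g_r\|^2\Big)^{1/2}\le C\sqrt\Gamma\,\|g-f\|.$$
Thus $\operatorname{dist}(f,\mathcal L)^2\gtrsim1/(1+\Gamma)$. Jensen's inequality completes the proof. ∎

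### C.7 Proof of Theorem 3.4(c)

In place of $\mathcal A_Z$, we keep only the neurons whose directions fall in a random pair of opposite caps. Selection by random caps is familiar from semidefinite rounding (Karger et al., 1998). Here it is smoothed, so that cancellations between nearby neurons are preserved. Fix a hard $G$ and $g\in\mathcal N_m^0$.

*Step 1: write the error through a signed measure.* For even $k$, put $\psi(t)=|t|$ and $\iota=1$. For odd $k$, put $\psi=\operatorname{sign}$ and $\iota=0$. After renaming parameters, the part of $g$ with the parity of $k$ is
$$g_0+\sum_{r\le m}a_r\psi(w_r\cdot x),\qquad|w_r|=1,\quad g_0\in\mathcal H_{1-\iota}.$$
Let $E$ be this function minus $f_G$, so that $\|E\|\le\|g-f_G\|$. By (B3),
$$E(x)=\int\psi(w\cdot x)\,d\mu(w),\qquad\mu=\sum_ra_r\delta_{w_r}+\Big(\frac{g_0}{\lambda_{1-\iota}}-\frac{f_G}{\lambda_k}\Big)P,$$
where $\delta_w$ is a point mass. Also by (B3), $|\lambda_k|\lesssim d^{-(k+\iota)/2}$.

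Let $\xi\sim N(0,I_d)$ and $t=w\cdot w'$ for unit vectors $w,w'$. The kernel $\mathbb E\,\psi(w\cdot\xi)\psi(w'\cdot\xi)$ equals $\frac2\pi\arcsin t$ if $\iota=0$, and $\frac2\pi(\sqrt{1-t^2}+t\arcsin t)$ if $\iota=1$. Its Taylor coefficients are nonnegative, and they are at least $c(1+j)^{-3}$ at every index $j\equiv k\pmod2$.

The integral formula extends $E$ to a homogeneous function of degree $\iota$ on $\mathbb R^d$. With $M_j=\int w^{\otimes j}d\mu$, we obtain
$$\sum_{j\equiv k\ (2)}(1+j)^{-3}|M_j|^2\lesssim\mathbb E\,E(\xi)^2=d^\iota\|E\|^2.\tag{13}$$

*Step 2: filter the measure.* Let $\rho=\min\{0.3,\ r_*/(4m)\}$, and define $\tau$ by $\Pr[|\xi_1|>\tau]=\rho$. Then $1\le\tau^2\le2\log(1/\rho)\le\sqrt d$. Put
$$\chi(t)=(|t|-\tau)_+^3,\qquad X=\int\chi(\xi\cdot w)\,w^{\otimes k}d\mu(w).$$
The coefficients $\hat\chi_j$ of $\chi$ in the orthonormal Hermite basis vanish for odd $j$. Since $\Pr[|\xi_1|>\tau+s]\le\rho e^{-s^2/2}$ for $s\ge0$, they satisfy
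$$\sum_j(1+j)^3\hat\chi_j^2\lesssim\mathbb E\chi(\xi_1)^2+\mathbb E\chi'''(\xi_1)^2\lesssim\rho.$$
By (13),
$$\mathbb E|X|^2=\sum_j\hat\chi_j^2\,|M_{j+k}|^2\lesssim\rho\,d^\iota\|E\|^2.\tag{14}$$

*Step 3: locate the target in $X$.* Realize $\xi$ as $|\xi|z_0$, with $|\xi|$ independent of the frame $Z$. Write $w=tz_0+\sqrt{1-t^2}\,u$, with $u$ uniform on the unit sphere of $z_0^\perp$.

For $F\in\mathcal T_k(V)$, we have $\langle F,w^{\otimes k}\rangle=(1-t^2)^{k/2}\langle F,u^{\otimes k}\rangle$. This is orthogonal to every polynomial in $u$ of degree below $k$. So $g_0$ contributes nothing to $\langle F,X\rangle$, and $f_G$ contributes only through $(1-t^2)^{k/2}\langle G,u^{\otimes k}\rangle$. By (B1) in dimension $d-1$,
$$\Pi_VX=\Pi_V\sum_ra_r\chi(\xi\cdot w_r)w_r^{\otimes k}-\frac{\beta_{d-1,k}\,\mathcal I}{\lambda_k}\,\Pi_VG,\qquad\mathcal I=\mathbb E_t\big[\chi(|\xi|t)(1-t^2)^k\big].\tag{15}$$

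By Chebyshev's inequality, $\big||\xi|^2-d\big|\le5\sqrt d$ with probability at least $0.92$. Suppose this holds. The density of $t$ is $c_d(1-t^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. For $|s|\le2d^{1/4}$, we have $(1-s^2/|\xi|^2)^{k+(d-3)/2}\gtrsim e^{-s^2/2}$. Therefore
$$\mathcal I\gtrsim\int_\tau^{\tau+1/\tau}(s-\tau)^3e^{-s^2/2}\,ds\gtrsim\tau^{-4}e^{-\tau^2/2}\gtrsim\rho\,\tau^{-3}.$$

*Step 4: conclusion.* The sum in (15) has at most $\rho m\le r_*/4$ nonzero terms on average. It thus belongs to $\mathcal C$ with probability at least $3/4$. With probability at least $0.57$, this event, inequality (8) and the bound on $|\xi|$ all hold. In that case,
$$|X|^2\ge\frac{\beta_{d-1,k}^2\,\mathcal I^2}{\lambda_k^2}\cdot\frac D{10}\gtrsim d^\iota\rho^2\tau^{-6}.$$
Comparison with (14) gives $\|E\|^2\gtrsim\rho/\log^3(1/\rho)$. Since $\rho\asymp1/M$ and $\|f_G\|\lesssim1$, the claim follows from Lemma 4.3. ∎
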